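# Smoothing hard thresholding algorithm and the sharp tractability threshold for $\ell_0$ regularized least absolute deviation regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global solution of box-constrained least absolute deviation regression with a cardinality penalty. The only assumption on the matrix is that it has distortion at most $D$ in the $\ell_1$ norm on sparse vectors. For least squares, every bounded restricted condition number is tractable. We show that the nonsmooth problem instead has a sharp threshold at $D=3$. First, for every $D<3$, we give a deterministic polynomial-time smoothing hard thresholding algorithm. If the distortion bound holds on $O_D(s)$-sparse vectors, it finds an $s$-sparse point whose loss is within a constant factor of the best possible, and it recovers noiseless signals exactly. Second, for every $D>3$ and every constant multiple of $s$ in the assumption, we prove that neither task can be done in polynomial time unless the randomized exponential time hypothesis fails. The same construction shows that the expansion ratio $2/3$ in the decoding of expander codes is optimal when the expansion radius is arbitrary. Finally, three examples show where the standard methods stop.

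## 1 Introduction

This paper is concerned with the problem

$$
\min\ F(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\mathcal X:=\{x\in\mathbb R^n: l\le x\le u\},\qquad f(x):=\|Ax-b\|_1, \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$, $\lambda>0$ and $l\le0\le u$. The bounds may be infinite. This is the basic nonsmooth convex regression problem with a cardinality penalty.

Iterative hard thresholding was developed for smooth losses by Blumensath and Davies [8] and Lu [21]. Wu, Bian and Xue [26] combined it with smoothing and extrapolation to treat nonsmooth losses, with (1.1) as their first example. They proved that the support eventually stops changing, that accumulation points are local minimizers, and that the objective values converge at the rate $O(\ln k/k)$. Related methods appear in [6, 7]. However, minimizing $f$ on any fixed support gives a local minimizer of (1.1). These guarantees therefore leave open when a good solution can be computed.

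Some condition on $A$ is needed, since sparse regression is hard in general [14, 23]. For smooth losses, a bounded restricted condition number $\kappa$ suffices. Jain, Tewari and Kar [18] match the best $s$-sparse value, to any accuracy, with $O(\kappa^2s)$ nonzeros. Axiotis and Sviridenko [2] need only $O(\kappa s)$, and the necessity of this dependence is studied in [20]. No constant $\kappa$ is too large. The same is true for exact recovery when $\|Av\|_1$ is comparable to $\|v\|_2$ on sparse vectors [10].

The condition that measures both sides in the norm of the loss is the $\ell_1$ restricted isometry property of Berinde, Gilbert, Indyk, Karloff and Strauss [4]; see also [1]. We say that $A$ satisfies $\mathrm{RIP}_1(K,D)$ if

$$
\|v\|_1\le\|Av\|_1\le D\|v\|_1\qquad\text{whenever }\|v\|_0\le K. \tag{1.2}
$$

We call $K$ the order and $D$ the distortion. The lower constant $1$ is a normalization, obtained by scaling the largest $\ell_1$ norm of a column to $D$. For every $D$, order $2s$ is enough for exhaustive search to recover $s$-sparse vectors stably.

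Efficient algorithms have needed more. Basis pursuit works for adjacency matrices of good expanders [4], but not under (1.2) alone, even with $D$ close to $1$. Sequential sparse matching pursuit, a coordinate descent method for $f$, can be analyzed from (1.2) when the distortion is small [5, 17]. It can stall at $D=2$. For expander codes, Feldman et al. [13] and Viderman [24] decode at expansion ratios down to about $2/3$, and results on linear programming decoding transfer to basis pursuit for zero-one matrices [12]. Expansion ratio $\alpha>1/2$ gives distortion at most $1/(2\alpha-1)$ [4], which equals $3$ at $\alpha=2/3$.

We determine the range of $D$ in which (1.2) makes the problem tractable, apart from the single value $D=3$.

- If $D<3$, order $O_D(s)$ suffices for a constant-factor global approximation and for stable recovery in deterministic polynomial time (Theorem 2.1 and Corollary 2.1). The matrix may be dense and have arbitrary signs.
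- If $D>3$, no order $ts$ with constant $t$ suffices, under the randomized exponential time hypothesis (Theorem 3.1). Even when an $s$-sparse point has zero loss, one cannot efficiently reduce $f(0)$ by a fixed percentage using $O(s)$ nonzeros.

The algorithm keeps the smoothing function and the cardinality penalty used in [26], with two changes. Each row receives its own smoothing parameter, which depends on the current point. In addition, the subproblem contains an $\ell_1$ term with a *negative* coefficient. We prove that every sufficiently sparse coordinatewise minimizer of this subproblem is close to the desired correction.

The lower bound uses several ideas from the theory of probabilistic proofs and codes. These are the encoding of constraints by divisibility [3], vector-valued encodings [15], the use of the Kővári–Sós–Turán theorem in row–column tests [11], and the expansion of randomly punctured codes [22]. The difficulty here is that the *satisfiable* instances must obey (1.2) in every sparse direction, with the optimal constant.

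**Contents.** Section 2 presents and analyzes the algorithm for $D<3$. Section 3 proves the lower bound for $D>3$. Section 4 gives three examples, and Section 5 concludes.

**Notations.** We write $A_j$ for the $j$th column of $A$, $\mathbf e_j$ for the $j$th unit vector and $\mathbf 1$ for the all-ones vector. Absolute values, positive parts and inequalities of vectors and matrices are entrywise. The vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere. The operator $H_s$ keeps $s$ entries of largest magnitude, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. Note that (1.2) implies $\|A_j\|_1\le D$ for all $j$, so its upper bound holds for every $v$.

## 2 Algorithm and its convergence analysis

In this section, $D\in[1,3)$ is a fixed rational number and $s\ge1$ is the target sparsity. Put

$$
\gamma=\frac{D-1}2,\quad N=\Big\lceil\frac{500}{1-\gamma}\Big\rceil,\quad \varepsilon=\frac1N,\quad t_D=3N^{3N}+2,\quad \tau=\frac{\varepsilon^{3N}}s,\quad \eta=\frac\tau m. \tag{2.1}
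$$

We assume that $A$ satisfies $\mathrm{RIP}_1(K,D)$ with $K=t_Ds=3/\tau+2s$. The condition $D<3$ is exactly the condition $\gamma<1$.

### 2.1 Row-wise smoothing and basic properties

For $z\in\mathbb R^m$ and a positive vector $\mu\in\mathbb R^m$, let

$$
\psi(z,\mu)=\sum_{i=1}^m\phi(z_i,\mu_i),\qquad
\phi(z_i,\mu_i)=\begin{cases}|z_i|,&|z_i|>\mu_i,\\[2pt] \dfrac{z_i^2}{2\mu_i}+\dfrac{\mu_i}2,&|z_i|\le\mu_i.\end{cases}
$$

Gradients of $\psi$ are taken with respect to $z$.

**Lemma 2.1.** *The function $\psi$ has these properties.*

(i) $\|z\|_1\le\psi(z,\mu)\le\|z\|_1+\frac12\|\mu\|_1$ *and* $|\psi(z,\mu)-\psi(z,\mu')|\le\frac12\|\mu-\mu'\|_1$.

(ii) $\psi(\cdot,\mu)$ *is convex and differentiable, with* $\|\nabla\psi(z,\mu)\|_\infty\le1$.

(iii) $\psi(z+g,\mu)\le\psi(z,\mu)+\langle\nabla\psi(z,\mu),g\rangle+\sum_i g_i^2/(2\mu_i)$.

*Proof.* The derivative of $\phi$ in $z_i$ is $z_i/\mu_i$ clipped to $[-1,1]$. Its derivative in $\mu_i$ lies in $[0,\frac12]$, and $\phi(z_i,\mu_i)\to|z_i|$ as $\mu_i\downarrow0$. All three statements follow. ∎

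The next lemma compares a joint move with its separate coordinate moves. Up to error terms, the cost of separating them is the mass that cancels in the joint move.

**Lemma 2.2.** *Let $g=\sum_{j\in J}g^j\in\mathbb R^m$, $\theta>0$ and $y=\nabla\psi(z,\mu)$. Then*

$$
\frac1\theta\sum_{j\in J}\big[\psi(z+\theta g^j,\mu)-\psi(z,\mu)\big]
\le\langle y,g\rangle+\sum_{j\in J}\|g^j\|_1-\|g\|_1+2\Big\|\Big(|g|-\frac{\varepsilon\mu}\theta\Big)_+\Big\|_1+\frac\varepsilon2\|g\|_1 .
$$

*Proof.* Set $\bar g_i=\operatorname{sign}(g_i)\min\{|g_i|,\varepsilon\mu_i/\theta\}$. In row $i$, the entries $g_i^j$ that have the sign of $g_i$ have total magnitude at least $|\bar g_i|$. Scale them by a common factor in $[0,1]$ so that their sum is $\bar g_i$, and replace the other entries by zero. This defines vectors $h^j$ with

$$
\sum_jh^j=\bar g,\qquad \sum_j\|g^j-h^j\|_1=\sum_j\|g^j\|_1-\|\bar g\|_1,\qquad \sum_j(h_i^j)^2\le\bar g_i^2\le\frac{\varepsilon\mu_i}\theta|g_i| .
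$$

By Lemma 2.1(ii) and (iii),

$$
\psi(z+\theta g^j,\mu)-\psi(z,\mu)\le\theta\|g^j-h^j\|_1+\theta\langle y,h^j\rangle+\theta^2\sum_i\frac{(h^j_i)^2}{2\mu_i}.
$$

Sum over $j$, divide by $\theta$, and use $\langle y,\bar g\rangle-\|\bar g\|_1\le\langle y,g\rangle-\|g\|_1+2\|g-\bar g\|_1$. ∎

### 2.2 Row-wise smoothing hard thresholding (RSHT) algorithm

For a residual $r$ with $\|r\|_1=1$, define

$$
\mu(w)=\varepsilon\Big(|r|+\frac1m\mathbf 1+|A|\,|w|\Big),\qquad
Q_r(w)=\psi\big(Aw-r,\mu(w)\big)-\gamma\|w\|_1+\tau\|w\|_0 . \tag{2.2}
$$

The function $Q_r$ may be unbounded below. We only run coordinate descent on it, and the cardinality term keeps this descent among the vectors to which (1.2) applies.

> **Algorithm 1 (RSHT).**
>
> **Initialization.** Take $x^0=0$ and $k=0$.
>
> **Step 1.** If $f(x^k)=0$, stop and return $x^k$. Otherwise set $r=(b-Ax^k)/f(x^k)$.
>
> **Step 2.** Start from $w=0$. While changing one coordinate of $w$ to a value in $(\eta/10)\mathbb Z$ can lower $Q_r$ by more than $\eta/2$, make such a change.
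>
> **Step 3.** Compute $\bar x=P_{\mathcal X}\big(H_s(x^k+f(x^k)w)\big)$.
>
> **Step 4.** If $f(\bar x)>f(x^k)/2$, stop and return $x^k$. Otherwise set $x^{k+1}=\bar x$, increase $k$ by one and go to Step 1.

Since $0\in\mathcal X$, the projection preserves zero entries. All iterates are therefore feasible and $s$-sparse.

### 2.3 Convergence analysis

We first check that Step 2 is efficient.

**Lemma 2.3.** *Step 2 makes at most $6/\eta$ changes, and each can be found among $O_D(n/\eta)$ candidates. Its output satisfies*

$$
\|w\|_0\le3/\tau,\qquad Q_r(w+\xi\mathbf e_j)\ge Q_r(w)-\eta\quad\text{for all }j\text{ and all }\xi\in\mathbb R. \tag{2.3}
$$

*Proof.* We have $Q_r(0)\le1+\varepsilon\le2$. If $\|w\|_0\le K$, then (1.2) gives

$$
Q_r(w)\ge(1-\gamma)\|w\|_1+\tau\|w\|_0-1 .
$$

A change adds at most one nonzero entry, and $3/\tau+1\le K$. By induction, every point that Step 2 can reach satisfies $(1-\gamma)\|w\|_1+\tau\|w\|_0\le3$ and $Q_r(w)\ge-1$. This bounds the sparsity and the number of changes. It also shows that only grid values of magnitude at most $3/(1-\gamma)$ need to be tried.

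Apart from its cardinality term, $Q_r$ is $5$-Lipschitz in each coordinate. Rounding $w_j+\xi$ toward zero to the grid thus increases $Q_r$ by at most $\eta/2$. Together with the stopping rule, this proves (2.3). ∎

The main step is to show that (2.3) has no spurious solutions.

**Lemma 2.4.** *Suppose that $r=Av+e$ with $\|r\|_1=1$, $\|v\|_0\le2s$ and $\|e\|_1\le\varepsilon$. Then every $w$ satisfying (2.3) obeys $\|w-v\|_1\le3/40$.*

*Proof.* By (1.2), $\|v\|_1\le1+\varepsilon\le2$. Put

$$
d=v-w,\qquad z=Aw-r,\qquad \mu=\mu(w),\qquad y=\nabla\psi(z,\mu).
$$

We bound $\langle y,Ad\rangle$ from both sides. Since $\|\mu(w+\xi\mathbf e_j)-\mu\|_1\le3\varepsilon|\xi|$, Lemma 2.1(i) and (2.3) give

$$
\psi(z+\xi A_j,\mu)-\psi(z,\mu)\ge\gamma\big(|w_j+\xi|-|w_j|\big)-\tfrac32\varepsilon|\xi|-\tau\,1_{\{w_j=0\}}-\eta . \tag{2.4}
$$

*Step 1: the support of $w$.* Let $w_j\ne0$. We have $\mu_i\ge\varepsilon/m$ and $\|A_j\|_2\le3$. By Lemma 2.1(iii), the left side of (2.4) is at most $\xi\langle y,A_j\rangle+9m\xi^2/(2\varepsilon)$. Taking $\xi=\pm\varepsilon^2/(9m)$ yields

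$$
|\langle y,A_j\rangle|\le\gamma+2\varepsilon+9m\eta/\varepsilon^2\le\gamma+3\varepsilon . \tag{2.5}
$$

*Step 2: choice of a scale.* The $N$ sets

$$
G_p=\{j:\ \varepsilon^{3p}|v_j|\le|w_j|<\varepsilon^{3p-3}|v_j|\},\qquad p=1,\dots,N,
$$

are disjoint. Fix $p$ with $\|v_{G_p}\|_1\le2\varepsilon$, and set

$$
\theta=\varepsilon^{3p-1},\qquad J=\{j:|w_j|<\varepsilon\theta|v_j|\},\qquad J'=\{j:|w_j|\ge\varepsilon^{-2}\theta|v_j|\}.
$$

The sets $J$, $G_p$ and $J'$ partition the coordinates, and $J\subseteq\operatorname{supp}v$. Since $\varepsilon^2/\theta\ge1$, definition (2.2) gives

$$
\frac{\varepsilon\mu}\theta\ge\frac{\varepsilon^2}\theta\big(|r|+|A||w|\big)\ge|r|+|A||v_{J'}| .
$$

As $Av_J=r-e-Av_{J'}-Av_{G_p}$, it follows that

$$
\big\|(|Av_J|-\varepsilon\mu/\theta)_+\big\|_1\le\|e\|_1+3\|v_{G_p}\|_1\le7\varepsilon . \tag{2.6}
$$

*Step 3: the coordinates in $J$.* For $j\in J$, use $\xi=\theta v_j$ in (2.4). Here $|w_j+\xi|-|w_j|\ge(1-2\varepsilon)\theta|v_j|$, so the right side of (2.4) is at least $(\gamma-4\varepsilon)\theta|v_j|-2\tau$. Since $|J|\le2s$ and $s\tau\le\varepsilon\theta$,

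$$
\frac1\theta\sum_{j\in J}\big[\psi(z+\theta v_jA_j,\mu)-\psi(z,\mu)\big]\ge\gamma\|v_J\|_1-12\varepsilon . \tag{2.7}
$$

Now apply Lemma 2.2 with $g^j=v_jA_j$. By (1.2), the cancelled mass satisfies

$$
\sum_{j\in J}\|g^j\|_1-\|Av_J\|_1\le(D-1)\|v_J\|_1=2\gamma\|v_J\|_1 .
$$

With (2.6) and $\|Av_J\|_1\le6$, the left side of (2.7) is at most $\langle y,Av_J\rangle+2\gamma\|v_J\|_1+17\varepsilon$. Hence

$$
\langle y,Av_J\rangle\ge-\gamma\|v_J\|_1-29\varepsilon .
$$

Because $\|w_J\|_1\le2\varepsilon\theta\le\varepsilon/4$, we obtain $\langle y,Ad_J\rangle\ge-\gamma\|d_J\|_1-30\varepsilon$.

If $j\notin J$ and $d_j\ne0$, then $w_j\ne0$, so (2.5) applies. Adding these coordinates gives

$$
\langle y,Ad\rangle\ge-(\gamma+3\varepsilon)\|d\|_1-30\varepsilon . \tag{2.8}
$$

*Step 4: convexity.* We have $z+Ad=-e$ and $\|d\|_0\le K$. Moreover, $\|\mu\|_1\le\varepsilon(2+3\|w\|_1)\le\varepsilon(8+3\|d\|_1)$. Therefore

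$$
\langle y,Ad\rangle\le\psi(-e,\mu)-\psi(z,\mu)\le2\|e\|_1+\tfrac12\|\mu\|_1-\|Ad\|_1\le6\varepsilon-(1-2\varepsilon)\|d\|_1 .
$$

Comparing with (2.8), we get $(1-\gamma-5\varepsilon)\|d\|_1\le36\varepsilon$. Since $1-\gamma\ge500\varepsilon$, this gives $\|d\|_1\le36/495<3/40$. ∎

Let $f_s=\min\{f(x):x\in\mathcal X,\ \|x\|_0\le s\}$. The minimum is attained, because it is the least value of finitely many linear programs.

**Theorem 2.1.** *Let $D<3$, and let $A$ satisfy $\mathrm{RIP}_1(t_Ds,D)$. For every $b$, we have:*

(i) *The iterates of RSHT satisfy $f(x^k)\le2^{-k}\|b\|_1$. If the algorithm stops at $x^k$, then $f(x^k)\le Nf_s$.*

(ii) *For rational data, an $s$-sparse $\hat x\in\mathcal X$ with $f(\hat x)\le Nf_s$ can be computed in deterministic polynomial time.*

(iii) *For this $\hat x$ and every $x\in\mathcal X$,*

$$
\|\hat x-x\|_1\le(3N+4)\|x-H_s(x)\|_1+(N+1)\|Ax-b\|_1 .
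$$

*Proof.* (i) The first claim follows from Step 4. For the second, let $x^*$ attain $f_s$ and suppose that $R:=f(x^k)>Nf_s$. Lemma 2.4 applies with $v=(x^*-x^k)/R$ and $e=(b-Ax^*)/R$. Thus $x'=x^k+Rw$ satisfies $\|x'-x^*\|_1\le3R/40$.

The vector $H_s(x')$ is a nearest $s$-sparse vector to $x'$ in the $\ell_1$ norm, and $P_{\mathcal X}$ does not increase the $\ell_1$ distance to $x^*$. Hence $\|\bar x-x^*\|_1\le3R/20$, and

$$
f(\bar x)\le\varepsilon R+9R/20\le R/2 .
$$

So the algorithm does not stop at $x^k$.

(ii) On a fixed support, minimizing $f$ over $\mathcal X$ is a linear program. There is therefore an integer $p$, polynomial in the input length, such that $\|b\|_1\le2^p$ and each of these programs has value either zero or greater than $2^{-p}$.

Run RSHT for at most $2p$ iterations. If it stops, apply (i). Otherwise $f(x^{2p})\le2^{-p}$. The linear program on the support of $x^{2p}$ then has value zero, and we return a solution of it.

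Each iteration uses polynomially many arithmetic operations, by Lemma 2.3 and $1/\eta=O_D(ms)$. Let $c$ be a common denominator of the data and of $\eta/10$. By induction, $c^{2k}x^k$ is integral, and (1.2) gives $\|x^k\|_1\le2\|b\|_1$. All numbers involved thus have polynomial length.

(iii) The point $H_s(x)$ is feasible and $s$-sparse. By (1.2),

$$
\|\hat x-H_s(x)\|_1\le f(\hat x)+f(H_s(x))\le(N+1)\big(f(x)+3\|x-H_s(x)\|_1\big).
$$

The triangle inequality completes the proof. ∎

**Corollary 2.1.** *Under the assumptions of Theorem 2.1(ii), suppose that (1.1) has a global minimizer with at most $s$ nonzeros. Then a point $\hat x\in\mathcal X$ with $F(\hat x)\le N\min_{\mathcal X}F$ can be computed in deterministic polynomial time.*

*Proof.* Apply Theorem 2.1(ii) with each of the sparsities $1,\dots,s$. Among the outputs and the zero vector, return the one with the least value of $F$. ∎

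**Remark 2.1.** The approximation factor is $N=O(1/(3-D))$, and the degree of the polynomial running time does not depend on $D$. The constant $t_D$ is very large. The theorem locates the boundary of tractability, and (2.1) is not intended as a practical choice of parameters.

## 3 The case of distortion larger than three

The randomized exponential time hypothesis (rETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{c\nu})$. We use three published results.

- **Sparsification** [16]. For every $c>0$, a 3-CNF with $\nu$ variables can be written, in time $2^{c\nu}\operatorname{poly}(\nu)$, as a disjunction of at most $2^{c\nu}$ 3-CNFs on the same variables, each with $O_c(\nu)$ clauses.
- **Isolation** [9]. Suppose that 3-SAT, restricted to formulas with at most one solution, has randomized $O(2^{c\nu})$-time algorithms for all $c>0$. Then so does 3-SAT.
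- **The Kővári–Sós–Turán theorem** [19]. A graph on $w$ vertices without a complete bipartite subgraph $K_{p,p}$ has at most $w^{2-1/p}+pw$ edges.

**Lemma 3.1.** *Under rETH, there is $\zeta>0$ for which the following task has no randomized $O(2^{\zeta\nu})$-time algorithm with success probability $1/2$: find the solution of a uniquely satisfiable 3-CNF with $\nu$ variables, each occurring in at most three clauses.*

*Proof.* Suppose such algorithms exist for all $\zeta>0$. Sparsify a formula that has at most one solution. If it is satisfiable, one of the resulting formulas has exactly one solution. In each formula, replace every variable by one copy per occurrence and join the copies by a cycle of implications. This preserves unique satisfiability and gives $O_c(\nu)$ variables, each in at most three clauses.

Run the assumed algorithm on each formula with a time limit, and verify its answer. Choosing first $c$ and then $\zeta$ small makes the total exponent arbitrarily small. By isolation, rETH fails. ∎

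Fix an integer $t\ge2$ and a number $\epsilon\in(0,1/6)$. For an integer $k$, put

$$
L=2^{k^2},\qquad d=k^3,\qquad h=kd,\qquad s=2L,\qquad K=ts,
$$

and choose a prime $q\in[h,2h]$. For all sufficiently large $k$,

$$
LK^2h\le q^{d/2},\qquad 32k\sqrt K\le\epsilon L,\qquad K^{1-1/(4k)}+4k\le\epsilon L,\qquad kt\le L. \tag{3.1}
$$

All these parameters stay constant as $\nu\to\infty$.

### 3.1 Moduli with few collisions

**Lemma 3.2.** *There are distinct monic irreducible polynomials $p_1,\dots,p_L$ of degree $d$ over $\mathbb F_q$ with the following property. Let $W$ be a set of at most $K$ univariate polynomials of degree less than $h$, with coefficients in a finite-dimensional vector space over $\mathbb F_q$. Then*

$$
\sum_{a=1}^L|W\bmod p_a|\ge(1-\epsilon)L|W| ,
$$

*where $W\bmod p_a$ is the set of residues of the members of $W$.*

*Proof.* There are at least $q^d/(2d)$ monic irreducible polynomials of degree $d$. Choose the $p_a$ independently and uniformly among them.

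Consider a tuple of $w$ scalar polynomials of degree less than $h$, where $2\le w\le K$. Call an index $a$ *bad* if $p_a$ divides a nonzero difference of two members. Each such difference has fewer than $k$ irreducible factors of degree $d$. So an index is bad with probability at most $K^2h/q^d$. By (3.1), the probability of at least $4kw$ bad indices is at most

$$
(LK^2h/q^d)^{4kw}\le q^{-2hw}.
$$

There are $q^{hw}$ tuples, and $\sum_{w\ge2}q^{-hw}<1/2$. Two of the $p_a$ coincide with probability at most $L^2d/q^d<1/2$. We can therefore fix distinct $p_a$ such that every scalar tuple of length $w\le K$ has at most $4kw$ bad indices.

Now take a nonempty $W$ as in the statement. Put $w=|W|$ and $c_a=w-|W\bmod p_a|$. The set $W$ contains at least $c_a/2$ disjoint pairs that are congruent modulo $p_a$. Retain each member of $W$ independently with probability $w^{-1/2}$. One of these pairs is retained with probability at least

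$$
1-e^{-c_a/(2w)}\ge c_a/(4w).
$$

Next, apply a uniformly random linear functional to the coefficients. A given pair remains distinct with probability at least $1/2$. So $a$ is bad for the resulting scalar tuple with probability at least $c_a/(8w)$.

This tuple has expected length $\sqrt w$. Hence $\sum_ac_a/(8w)\le4k\sqrt w$, and (3.1) gives $\sum_ac_a\le32kw^{3/2}\le\epsilon Lw$. ∎

### 3.2 Encoding of a formula

Let $\varphi$ be a formula as in Lemma 3.1. Every variable occurs in it, since the solution is unique.

Fix $H\subseteq\mathbb F_q$ with $|H|=h$. Assign independent uniform elements $\alpha\in H$ to the variables and $\beta\in H$ to the clauses. Place each occurrence of a variable in a clause in the corresponding cell $(\alpha,\beta)$. The load of a cell has mean at most $3\nu/h^2$ and variance $O(\nu)$. By Chebyshev's inequality, all loads are at most $M:=\lceil4\nu/h^2\rceil$ with probability $1-o(1)$. In that event, give the occurrences in each cell distinct slots in $\{1,\dots,M\}$.

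We represent assignments by tables $T:H^2\to\mathbb F_q^M$, subject to two families of equations.

- For each $\alpha$, impose one equation per slot of $T(\alpha,\cdot)$. An unused slot is zero, the first occurrence of a variable equals its own square, and every other occurrence equals the first.
- For each $\beta$, impose on $T(\cdot,\beta)$ one equation of degree at most three for each clause assigned to $\beta$, expressing that it is satisfied. Pad with trivial equations to obtain $hM$ equations.

The tables satisfying both families correspond bijectively to the solutions of $\varphi$.

Interpolate the two families in $\alpha$ and $\beta$. This gives polynomial maps $P_1(y,\cdot)$ and $P_2(z,\cdot)$ from $\mathbb F_q^{hM}$ to itself. They have degree less than $h$ in $y$ and $z$, respectively, and total degree at most three in the other arguments. Let $Z(y)=\prod_{\alpha\in H}(y-\alpha)$.

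A *certificate* is a tuple

$$
X=(T,U_1,U_2,U_3,V_1,V_2,V_3)\in\mathbb F_q[y,z]^{7M},
$$

of degree less than $h$ in each variable, such that

$$
P_1\big(y,T(y,H)\big)=\sum_{i=1}^3Z(y)^i\,U_i(y,H), \tag{3.2}
$$

$$
P_2\big(z,T(H,z)\big)=\sum_{i=1}^3Z(z)^i\,V_i(H,z). \tag{3.3}
$$

Here $T(y,H)=(T(y,\beta))_{\beta\in H}$, and similarly for the other terms. Both sides of these identities have degree less than $4h$.

Evaluating (3.2) and (3.3) on $H$ shows that the table of a certificate satisfies both families of equations. Conversely, such a table determines $T$ by interpolation. The left sides are then divisible by $Z$, and their expansions in powers of $Z$ determine the $U_i$ and $V_i$. Hence there is exactly one certificate, which we denote by $X^*$.

We next split certificates into short pieces. There are $2L$ *sites*: a $y$-site and a $z$-site for each $a\in\{1,\dots,L\}$.

- A *label* at the $y$-site $a$ is a tuple $X\in\mathbb F_q[y,z]^{7M}$ with $\deg_yX<d$ and $\deg_zX<h$ that satisfies (3.2) modulo $p_a(y)$. Labels at $z$-sites are defined symmetrically, using (3.3). Labels at different sites are regarded as different.
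- A *check* is a triple $(a,a',\omega)$, where $\omega\in\mathbb F_q[y,z]^{7M}$ has degree less than $d$ in both variables.
- A label $X$ at the $y$-site $a$ *meets* the $L$ checks $(a,a',X\bmod p_{a'}(z))$. A label $X$ at the $z$-site $a'$ meets the $L$ checks $(a,a',X\bmod p_a(y))$.

The reductions of $X^*$ modulo $p_a(y)$ and $p_{a'}(z)$ give one *true* label at each site. All other labels are *false*. A check is *true* if it meets a true label. There is one true check for each pair $(a,a')$, and it meets exactly two true labels.

**Lemma 3.3.** *Every set $W$ of at most $K$ false labels meets at least $(1-3\epsilon)L|W|$ checks that are not true.*

*Proof.* Apply Lemma 3.2 to the members of $W$ at each site, and add the numbers of checks that they meet. The sum is at least $(1-\epsilon)L|W|$. It counts a check twice exactly when $W$ meets it from both a $y$-site and a $z$-site.

For each doubly counted check, choose one label of $W$ from each side that meets it, and join the two. This defines a simple bipartite graph $\Gamma$ on $W$. Each label has at most one neighbor at each opposite site.

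We claim that $\Gamma$ contains no $K_{4k,4k}$. The labels of such a subgraph would lie at distinct sites. By the Chinese remainder theorem, $k$ of its $y$-labels are the reductions of a single tuple $X$ of degree less than $h$ in each variable.

Let $X'$ be one of its $z$-labels, at site $a'$. The tuple $X'-(X\bmod p_{a'}(z))$ has $y$-degree less than $h=kd$ and is divisible by $k$ distinct polynomials $p_a(y)$. It is therefore zero. So all $4k$ of the $z$-labels are reductions of $X$. By the symmetric argument, so are all $4k$ of the $y$-labels.

It follows that $X$ satisfies each of (3.2) and (3.3) modulo a polynomial of degree $4kd=4h$. Hence $X$ is a certificate, and $X=X^*$. This is impossible, since the labels are false. The claim follows.

By the Kővári–Sós–Turán theorem and (3.1), at most $\epsilon L|W|$ checks were counted twice. Finally, a false label differs from the true label at its site, so it meets fewer than $k\le\epsilon L$ true checks. Subtracting these two contributions proves the lemma. ∎

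### 3.3 The lower bound

Let $D>3$ be rational, and choose $\epsilon$ so that $(D-1)(1-6\epsilon)\ge2$. We define two matrices whose columns are indexed by the labels.

- $B$ has one row per site, with ones at the labels of that site.
- $C$ has one row per check, with $+1$ at the $y$-labels and $-1$ at the $z$-labels that meet it.

All other entries are zero. Set

$$
A=\begin{pmatrix}B\\ \frac{D-1}{L}\,C\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1\\0\end{pmatrix}. \tag{3.4}
$$

These data can be built without knowing $X^*$. Let $x^*$ be the indicator vector of the true labels. Then $Ax^*=b$ and $\|x^*\|_0=\|b\|_1=s$.

**Lemma 3.4.** *The matrix $A$ in (3.4) satisfies $\mathrm{RIP}_1(ts,D)$.*

*Proof.* Every column has $\ell_1$ norm $D$, which gives the upper bound. For the lower bound, let $\|v\|_0\le K$. Write $v=v'+w$, with $v'$ supported on the true labels and $w$ on the false labels. There is one true label per site, so

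$$
\|Bv\|_1\ge\|v'\|_1-\|w\|_1 . \tag{3.5}
$$

Order the support of $w$ so that $|w_1|\ge|w_2|\ge\cdots$. Let $n_i$ count the checks that are not true and that meet the $i$th label but no earlier one. Lemma 3.3 gives $n_1+\dots+n_i\ge(1-3\epsilon)Li$ for every $i$.

We now argue as in [4]. In the row of a check that is not true, $v'$ does not contribute. The magnitude of that entry of $Cv$ is at least twice the magnitude of its first term minus the sum of the magnitudes of all its terms. Adding over these rows and summing by parts gives

$$
\|Cv\|_1\ge2\sum_in_i|w_i|-L\|w\|_1\ge(1-6\epsilon)L\|w\|_1 .
$$

With (3.5) and the choice of $\epsilon$, we obtain $\|Av\|_1\ge\|v'\|_1-\|w\|_1+2\|w\|_1=\|v\|_1$. ∎

**Theorem 3.1.** *Assume rETH, and fix $D>3$ and an integer $t\ge2$. Consider rational inputs $(A,b,s)$ such that $A$ satisfies $\mathrm{RIP}_1(ts,D)$ and $b=Ax^*$ for some $x^*\in\{0,1\}^n$ with $s$ ones. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every such input, a vector $x$ with*

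$$
\|x\|_0\le(t-1)s\qquad\text{and}\qquad f(x)\le(1-1/t)f(0). \tag{3.6}
$$

*In particular, none recovers $x^*$. This remains true if the running time may be multiplied by an arbitrary function of $s$.*

*Proof.* By decreasing $D$, we may take it rational. Given $\varphi$, construct (3.4). For large $\nu$ we have $Mh^2\le5\nu$. The number of candidate labels at each site is then at most

$$
q^{7Mhd}\le(2k^4)^{35\nu/k}=2^{\zeta_k\nu},\qquad \zeta_k:=\frac{35\log_2(2k^4)}k .
$$

The number of checks for each pair $(a,a')$ is no larger. The instance can therefore be built in time $2^{2\zeta_k\nu}\operatorname{poly}(\nu)$, and $s$ does not depend on $\nu$.

Suppose an algorithm returns $x$ satisfying (3.6). By Lemma 3.4,

$$
\|x-x^*\|_1\le f(x)\le(1-1/t)s .
$$

So the support of $x$ contains at least $s/t\ge2k$ true labels. At least $k$ of them lie on the same side, and these determine $X^*$ by the Chinese remainder theorem. We find the solution of $\varphi$ by trying all $k$-subsets of the support. Their number is independent of $\nu$.

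The total time is $2^{c\zeta_k\nu}\operatorname{poly}(\nu)$, where $c$ depends only on the degree of the algorithm's polynomial time bound. Since $\zeta_k\to0$ as $k\to\infty$, this contradicts Lemma 3.1. ∎

**Corollary 3.1.** *Assume rETH, and fix $D>3$ and $t\ge2$. Problem (1.1) with $\mathcal X=[-1,1]^n$ has no randomized polynomial-time constant-factor approximation algorithm, even if it has an $s$-sparse global minimizer and $A$ satisfies $\mathrm{RIP}_1(ts,D)$.*

*Proof.* Increasing $t$ strengthens the promise. We may thus assume that $t$ is an integer and that the approximation factor is at most $t-1$. Use (3.4) with $\lambda=1/t$, so that $F(x^*)=s/t$.

If $\|x\|_0\ge s$, then $F(x)\ge s/t$. If $\|x\|_0<s$, then $f(x)\ge\|x-x^*\|_1\ge s-\|x\|_0$, and again $F(x)\ge s/t$. So $x^*$ is a global minimizer. Every $x$ with $F(x)\le(t-1)s/t$ satisfies (3.6), and the proof of Theorem 3.1 applies. ∎

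The construction also applies to binary codes. Call a zero-one matrix with $\Delta$ ones per column a *$(K,\alpha)$-expander* if every set $S$ of at most $K$ columns meets at least $\alpha\Delta|S|$ rows. Suppose that $\alpha>2/3+1/(3\Delta)$ and that $\alpha\Delta$ is an integer. Then linear programming corrects $\frac{3\alpha-2}{2\alpha-1}(K-1)$ errors in the code with this parity-check matrix [13].

**Corollary 3.2.** *Assume rETH, and fix $\alpha\in(1/2,2/3)$ and an integer $t\ge2$. No randomized polynomial-time algorithm recovers every binary error of weight $s$ from its syndrome for every $(ts,\alpha)$-expander.*

*Proof.* Choose $\epsilon$ with $\frac23(1-3\epsilon)\ge\alpha$. Stack $L/2$ copies of $B$ on $|C|$, so that $\Delta=3L/2$. The syndrome of $x^*$ is one on the copies of $B$ and zero on the checks.

Let $S$ consist of $w_1$ true and $w_2$ false labels, with $|S|\le K$. The true labels meet $Lw_1/2$ rows in the copies of $B$ and at least $Lw_1/2$ true checks. By Lemma 3.3, the false labels meet at least $(1-3\epsilon)Lw_2$ further checks. The total is at least $\alpha\Delta|S|$. Recovering $x^*$ solves $\varphi$, as in Theorem 3.1. ∎

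In this corollary, $K$ is small compared with $n$. It does not settle the regime in which $K$ is a fixed fraction of $n$.

## 4 Examples

The first two examples are elementary and show where the usual methods stop. The third shows that Theorem 2.1 has no analogue for a general convex loss given by an oracle.

**Example 4.1 ($\ell_1$ relaxation).** Let $A=[\,I_m,\ \frac{1-\epsilon}m\mathbf 1\,]$, and let $b$ be its last column. For a $K$-sparse vector $(w,p)$,

$$
\|A(w,p)\|_1\ge\|w\|_1+(1-\epsilon)(1-2K/m)|p| .
$$

After scaling, the distortion is thus arbitrarily close to $1$ when $\epsilon$ is small and $m$ is large. If $p\ne0$, replacing $(w,p)$ by $(w+p\frac{1-\epsilon}m\mathbf 1,0)$ preserves its image and lowers its $\ell_1$ norm. So neither basis pursuit nor unconstrained $\ell_1$ penalized regression ever selects the correct column.

**Example 4.2 (coordinate descent).** For $n=s\ge2$, consider

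$$
f(x)=\sum_j|x_j-1|+\frac1{s-1}\sum_{i<j}|x_i-x_j| .
$$

Its matrix satisfies $\mathrm{RIP}_1(K,2)$ for every $K$, and $f(\mathbf 1)=0$. However, $f(\xi\mathbf e_j)=s-1+|1-\xi|+|\xi|\ge f(0)$. The origin is therefore a coordinatewise minimizer of (1.1) for every $\lambda$.

**Example 4.3 (general convex losses).** We use a hidden-set argument of the kind familiar from submodular optimization [25]. Fix $\epsilon\in(0,\frac12]$ and $K\ge s$. Let $n$ be large in terms of $K$ and $\epsilon$, and put $\bar x=\frac sn\mathbf 1$. For a set $S$ of $s$ coordinates, define

$$
\mathcal G_S=\{g:\|g\|_\infty\le1+2\epsilon,\ \langle g,\mathbf 1_S-\bar x\rangle\le\epsilon s\},\qquad
f_S(x)=\Big(\max_{g\in\mathcal G_S}\langle g,x-\bar x\rangle-\epsilon s\Big)_+ .
$$

This function is convex and $(1+2\epsilon)$-Lipschitz in the $\ell_1$ norm, and $f_S(\mathbf 1_S)=0$.

Given a $K$-sparse $x$, take $g=\operatorname{sign}(x-\mathbf 1_S)$ on $S\cup\operatorname{supp}x$. Elsewhere, let $g$ be the constant that makes $\langle g,\mathbf 1_S-\bar x\rangle=\epsilon s$. The magnitude of this constant is at most $(1+\epsilon+2K/n)/(1-2K/n)\le1+2\epsilon$. Hence $g\in\mathcal G_S$, and

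$$
\|x-\mathbf 1_S\|_1\le f_S(x)\le(1+2\epsilon)\|x-\mathbf 1_S\|_1\qquad\text{whenever }\|x\|_0\le K .
$$

Now choose $S$ uniformly at random. For a fixed query $x$, put $g=(1+2\epsilon)\operatorname{sign}(x-\bar x)$. By Hoeffding's inequality for sampling without replacement, $g\in\mathcal G_S$ except with probability at most $e^{-\epsilon^2s/8}$. When $g\in\mathcal G_S$, the oracle can return the value $((1+2\epsilon)\|x-\bar x\|_1-\epsilon s)_+$, with subgradient $g$ if this value is positive and $0$ otherwise. These answers do not depend on $S$.

Couple any algorithm with its run on these answers. With $T$ queries, it finds a $K$-sparse $x$ with $f_S(x)<s$ with probability at most $Te^{-\epsilon^2s/8}+Ks/n$. So exponentially many queries are needed at every distortion larger than $1$.

Table 1 collects the results.

**Table 1.** Tractability under distortion $D$, at order a constant multiple of $s$.

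| Loss | Method | Conclusion | Reference |
|---|---|---|---|
| general convex | first-order oracle | exponential in $s$ for $D>1$ | Example 4.3 |
| absolute deviation | $\ell_1$ relaxation | can fail for $D>1$ | Example 4.1 |
| absolute deviation | coordinate descent on $F$ | can fail for $D\ge2$ | Example 4.2 |
| absolute deviation | RSHT | polynomial time for $D<3$ | Theorem 2.1 |
| absolute deviation | any algorithm | not polynomial time for $D>3$, under rETH | Theorem 3.1 |

## 5 Conclusions

Under rETH, distortion $3$ is the threshold for solving $\ell_0$ regularized least absolute deviation regression to within a constant factor from the $\ell_1$ restricted isometry property. Below it, row-wise smoothing and a negative $\ell_1$ term remove the spurious sparse coordinatewise minimizers, and hard thresholding reduces the loss geometrically to within a constant factor of the global optimum. This part is unconditional. Above it, no constant relaxation of the sparsity restores tractability, in contrast with the smooth theory.

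We have not settled the boundary case $D=3$, whether $t_D$ can be made polynomial in $1/(3-D)$, or whether rETH can be replaced by $\mathrm{NP}\ne\mathrm{RP}$.
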